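# Reusing Adaptively Gathered Data via Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A data set can be overfit twice: by the bandit algorithm that gathers it, and by the analysts who reuse it. We determine, up to logarithmic factors, how accurately $k$ adaptively chosen statistical queries can be answered from such data. If the gathering algorithm is $\epsilon_t$-differentially private in the $t$-th record, the optimal error is
$$\min\Big\{1,\ \frac1{\sqrt{H+1}}+\frac{\sqrt k}{N}\Big\},$$
where $H$ is the largest $r$ such that at least $r$ records have $\epsilon_t\le 1/\sqrt r$, and $N=\sum_t e^{-\epsilon_t}$. Precision and reusability therefore have different effective sample sizes. A log gathered with $\epsilon=1$ can be too biased to support a single query. Yet after adding $\tilde O(1/\alpha^2)$ unbiased records, it supports essentially as many $\alpha$-accurate queries as a fresh sample of the same size. We also find the optimal error when the gathering algorithm is arbitrary and only the number of bits it discloses is bounded. The lower bounds apply to every debiasing procedure, including those that know the gathering algorithm.

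## 1 Introduction

The logs of an adaptive experiment usually outlive the experiment. A bandit algorithm decides what to measure by looking at earlier outcomes. Analysts then look at what the algorithm did, ask a question, and choose their next question in light of the answer. Each stage can invalidate classical inference, and the two have mostly been studied separately.

Neel and Roth (2018) connected them. They showed that an $\epsilon$-differentially private bandit algorithm has sample means with bias $O(\epsilon)$. They also used max-information to correct a test selected from the algorithm's actions. Their aim was data that can serve analyses nobody has yet thought of. To guarantee accuracy $\alpha$, however, this approach needs $\epsilon\lesssim\alpha$, so the parametric rate on $n$ records needs $\epsilon\approx 1/\sqrt n$. This leaves basic questions open. Could a better estimator remove the bias? How many analyses can a log support? Is data gathered with constant $\epsilon$, or with no privacy, good for anything?

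We answer these questions for statistical queries. The bias cannot be removed using the log alone. But privacy also guarantees *coverage*: even given the algorithm's actions, each record falls in any region with at least $e^{-\epsilon}$ times its proper probability. A log with this property can be repaired by reweighting. We show that the weights can be learned from a very small unbiased sample while the analysis is under way.

### 1.1 Our Results

1. **An optimal method for every privacy profile** (Theorem 2). We give an efficient algorithm that answers $k$ adaptive queries with error $\tilde O((H+1)^{-1/2}+\sqrt k/N)$. It uses only the numbers $\epsilon_t$, and its guarantee holds conditionally on the bandit algorithm's actions.

2. **A matching lower bound** (Theorem 3). The bound holds for every profile and loses only an absolute constant. For example, take $n\gg1/\alpha^2$ records gathered with $\epsilon=1$, and $\tilde\Theta(1/\alpha^2)$ *sealed* records that the algorithm never reads. For small $\alpha$, the worst-case number of $\alpha$-accurate answers is as follows.

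   | Data | Adaptive queries supported |
   |---|---|
   | The log alone | $0$ |
   | The sealed records alone | $\tilde\Theta(1/\alpha^2)$ |
   | Both together | $\tilde\Theta(\alpha^2n^2)$ |
   | $n$ fresh records | $\tilde\Theta(\alpha^2n^2)$ |

3. **The optimal error without privacy** (Theorem 4). Suppose the analyst learns $b$ arbitrary bits about $n$ records, and $h\le n$ further records are sealed. The optimal error is then
$$\tilde\Theta\Big(\frac{\sqrt k}{n}+\min\Big\{\sqrt{\frac bn},\frac1{\sqrt h}\Big\}+\min\Big\{\frac bn,\frac{\sqrt k}{h}\Big\}\Big),$$
capped at a constant. The last term has no counterpart under privacy. So privacy is worth strictly more than the information bound it implies.

4. **Consequences for arbitrary bandit algorithms** (Corollaries 2 and 3). With few arms, any log remains reusable if only the pull counts are published. With many arms, $n$ records per queried arm may support only $\tilde O(n)$ queries, even if nothing is published.

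The lower bounds use specially constructed gathering algorithms and large record domains. We make no claim that UCB or Thompson sampling attains them.

### 1.2 Related Work

Two literatures meet here. The first concerns adaptive gathering. Nie et al. (2018) and Shin et al. (2019) study the bias of sample means, and Nie et al. (2018) and Deshpande et al. (2018) give corrections. Chen and Lu (2026) study the regret cost of stable allocations. The closest work is Neel and Roth (2018), whose tableau model we use. The multiplicative form of their bias bound is the starting point for our notion of coverage.

The second concerns adaptive analysis. For independent data, privacy gives sample complexity $\tilde O(\sqrt k/\alpha^2)$ (Dwork et al., 2015a; Bassily et al., 2016), while $\Omega(\sqrt k/\alpha)$ samples are necessary (Hardt and Ullman, 2014; Steinke and Ullman, 2015). Gribelyuk et al. (2026) take up the question of whether $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples suffice. That rate is the case $\epsilon_t\equiv0$ of our theorem, and we claim no novelty for that case. We need a version that tolerates dependence, which we prove from scratch as Lemma 4.

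For dependent data, Kontorovich et al. (2022) prove a transfer theorem whose error is additive in a leave-one-out dependence coefficient. For an $\epsilon$-private log this again costs $\epsilon$. Russo and Zou (2016) bound selection bias by mutual information. Such a bound cannot simply be added to a privacy-based one: Rogers et al. (2016) show that an approximately private computation, run after a short disclosure, can reveal the whole data set. Rapoport et al. (2025) prove a linear limit on the number of queries to correlated data, for a restricted class of mechanisms.

Our tools have several sources.

- The reweighting builds on private multiplicative weights (Hardt and Rothblum, 2010), its version with auxiliary data (Liu et al., 2021), and guess-and-check (Rogers et al., 2020).
- Our potentials are standard density-ratio objectives (Sugiyama et al., 2012).
- Multiplicative generalization at constant $\epsilon$ was exploited by Feldman and Steinke (2017). Lemma 2 is the usual resampling argument (see Jung et al., 2020).
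- The halving step in Theorem 4 is a form of correlation rounding (Raghavendra and Tan, 2012).
- Lemma 5 uses the exponential mechanism (McSherry and Talwar, 2007) to find a query with an ambiguous posterior, an obstacle studied by Elder (2016).

## 2 Preliminaries

Records lie in a finite set $\mathcal X$, whose size appears in none of our error bounds. A *query* is a function $q:\mathcal X\to[0,1]$. For a measure $\mu$ we write $\mu(q)=\sum_x\mu(x)q(x)$. The letter $C$ denotes a sufficiently large absolute constant, which may change between statements.

### 2.1 Bandit Logs

There are $K$ arms with unknown distributions $P_1,\dots,P_K$ on $\mathcal X$. A record contains the reward and anything else that is measured. A $T\times K$ tableau of independent records is drawn in advance, with column $i$ drawn from $P_i$. In round $t$ the algorithm picks an arm $i_t$ and sees entry $(t,i_t)$. The *action history* is $(i_1,\dots,i_T)$.

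**Definition 1.** The algorithm has *privacy profile* $(\epsilon_t)$, with $\epsilon_t\in[0,\infty]$, if changing row $t$ changes the probability of each action history by a factor of at most $e^{\epsilon_t}$.

A constant profile is ordinary $\epsilon$-differential privacy. A sealed round has $\epsilon_t=0$.

### 2.2 Adaptive Analysis after a Disclosure

A *source* is a joint distribution of records $x_1,\dots,x_n$ and side information $Z$, together with a target distribution $P$. A *curator* holds the records. An *analyst*, who knows $P$ and sees $Z$, adaptively asks $k$ queries. The curator is *$(\alpha,\beta)$-accurate* if, against every analyst, with probability at least $1-\beta$ every query $q$ is answered to within $\alpha$ of $P(q)$.

A *disclosure rule* is a randomized map from $(x_1,\dots,x_n)\sim P^n$ to a finite-valued $Z$. Its privacy profile $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_n)$ is defined as above. Every such rule is realized by a three-armed bandit algorithm, which pulls arm 1 for $n$ rounds and then spells out $Z$ using arms 2 and 3. Lower bounds for disclosure rules are therefore lower bounds for bandit logs.

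**Definition 2.** $\mathrm{Err}(\boldsymbol\epsilon,k)$ is the infimum of those $\alpha$ with the following property. For every domain and every rule with profile $\boldsymbol\epsilon$, some curator is $(\alpha,1/10)$-accurate for all $P$. This curator may know the rule and see $Z$.

The two effective sample sizes of a profile are
$$H=\max\big\{r\ge0:\ \#\{t:\epsilon_t\le r^{-1/2}\}\ge r\big\},\qquad N=\sum_{t=1}^n e^{-\epsilon_t},$$
where $r$ ranges over the integers. Note that $N\ge H/e$.

### 2.3 Fresh and Covering Samples

Let $Q_t$ be the conditional law of $x_t$ given $Z$ and all the other records. Write $d^2(Q,P)=\sum_x(\sqrt{Q(x)}-\sqrt{P(x)})^2$ for the squared Hellinger distance. It is convex in $Q$, and $\mathrm{TV}^2\le d^2\le\mathrm{KL}$.

**Definition 3.** A group of records is *$(\kappa,\zeta)$-fresh* if each of its members satisfies $\mathbb E\,(d^2(Q_t,P)-\kappa^2)_+\le\zeta$. A group is *$(N',\zeta')$-covering* if its members have numbers $c_t\in[0,1]$ with
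$$\sum_tc_t=N',\qquad \sum_t\mathbb E\,\|(c_tP-Q_t)_+\|_1\le N'\zeta'.$$

**Lemma 1.** Consider either of the following sources:

- the records and output of a disclosure rule with profile $(\epsilon_t)$;
- the records of arm $i$ in a bandit log with profile $(\epsilon_t)$, conditioned on the action history, with $P=P_i$ and $Z$ the rest of the tableau.

Then every group is $(\sum e^{-\epsilon_t},0)$-covering, where the sum is over the group. Every group in which $\epsilon_t\le\kappa\le1$ is $(\kappa,0)$-fresh.

*Proof.* By Bayes' rule, $Q_t(x)$ is proportional to $P(x)$ times a likelihood that varies in $x$ by a factor of at most $e^{\epsilon_t}$. Hence $e^{-\epsilon_t}P\le Q_t\le e^{\epsilon_t}P$. The first claim follows with $c_t=e^{-\epsilon_t}$. For the second, $d^2(Q_t,P)\le(e^{\kappa/2}-1)^2\le\kappa^2$. ∎

**Lemma 2.** Let an algorithm output a function $g:\mathcal X\to[0,1]$. Suppose it is $(\lambda,\delta)$-differentially private in $x_t$ for each fixed value of $(x_{-t},Z)$. Then
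$$\mathbb E\,g(x_t)\le e^\lambda\,\mathbb E\,Q_t(g)+\delta,\qquad \mathbb E\,Q_t(g)\le e^\lambda\,\mathbb E\,g(x_t)+\delta.$$

*Proof.* Condition on $(x_{-t},Z)$ and draw $x,x'$ independently from $Q_t$. Let $g_x$ be the output when $x_t=x$. The two expectations are $\mathbb E\,g_{x'}(x')$ and $\mathbb E\,g_x(x')$. Privacy compares them in both directions for each fixed pair $x,x'$. ∎

### 2.4 The Noisy Comparator

We use the sparse vector technique in the following form. Fix $\ell\ge1$. A *comparator with resolution $\gamma$* holds a secret threshold $\rho\sim\mathrm{Lap}(\gamma/(4\ell))$. On input $v$ it *fires* if $v+\mathrm{Lap}(\gamma/(2\ell))\ge\rho$. It redraws $\rho$ after each firing.

**Lemma 3.**

1. Over $R$ inputs, except with probability $2Re^{-\ell}$, the comparator fires only when $v\ge-\gamma$ and stays silent only when $v\le\gamma$.
2. Suppose its inputs are adaptively chosen functions of sensitivity $\Delta$, and it is stopped no later than its $m$-th firing. Then it is $(\lambda,e^{-\ell})$-differentially private for $\lambda=24\ell^{3/2}\Delta\sqrt m/\gamma$, provided $\lambda\le1$.

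The proof is in Appendix A.

## 3 A Small Fresh Sample Can Check Many Answers

A *test* is a pair $(q,a)$ with $a\in\mathbb R$. At tolerance $\tau$, the reply YES is correct if $P(q)\ge a-\tau$, and NO is correct if $P(q)\le a+\tau$. We will need to handle many tests, of which about $1/\tau^2$ are answered YES, using about $1/\tau^2$ records.

The procedure below arranges blocks of records in a chain. When two neighboring blocks disagree, both are reweighted toward each other. Each link may fire half as often as the one before it, and the last block stays unweighted.

> **Algorithm Check**$(\tau,m,\ell)$, on $h$ records
>
> Set $L=\lceil\log_2m\rceil$, $m_j=2^{L-j}$, $\gamma=\tau/(3L+3)$ and $s=\lfloor h/(L+1)\rfloor$. Let $S_0,\dots,S_L$ be the empirical distributions of disjoint blocks of $s$ records. Initialize weights $w_0,\dots,w_L\equiv1$ and independent comparators $0,\dots,L$ with resolution $\gamma$.
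>
> On a test $(q,a)$, let $v_j=S_j(w_jq)$, always computed with the current weights.
>
> 1. For each $j=1,\dots,L$ and $\sigma=\pm1$, give $\sigma(v_j-v_{j-1})-2\gamma$ to comparator $j$. If it fires:
>    - Add $\sigma\gamma q$ to $w_{j-1}$, subtract $\sigma\gamma q/2$ from $w_j$, and clip both to $[0,2]$.
>    - Abort if this was its $m_j$-th firing. Otherwise restart step 1.
> 2. Give $v_0-a$ to comparator $0$. Reply YES if it fires and NO otherwise. Stop after the $m$-th YES.

The weights are functions on $\mathcal X$, but only their values on the records need to be stored.

**Lemma 4.** Let $2\le m\le R$, let $\tau,\beta\in(0,1)$, and let $\ell\ge C\ln(R/(\tau\beta))$. Suppose the $h$ records are $(\kappa,\zeta)$-fresh, with
$$h\ge C\Big(\frac{\ell^4\sqrt m}{\tau}+\frac{\ell^5}{\tau^2}\Big),\qquad \kappa\le\frac{\tau}{C\ell}.$$
Let up to $R$ tests be chosen adaptively by someone who sees $Z$ and all records outside the group. Then Check aborts or replies incorrectly with probability at most $\beta+C\ell^2\zeta/\tau^2$.

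We give the proof in Appendix B.

## 4 Privacy Makes Biased Data Reusable

Our curator answers every query from the biased log. It consults the fresh sample only to ask whether a proposed answer is wrong. Each error leads to a reweighting of the log. The weights are capped so that the answers remain private, and coverage ensures that the cap does not undo the progress.

> **Algorithm Reweight**$(\alpha,\ell)$, on a fresh group and a disjoint $(N',\zeta')$-covering group of $n'$ records
>
> Let $\mu$ put mass $1/N'$ on each record of the covering group. Set $\eta=\alpha/5$, $w\equiv N'/n'$ and $m=\lceil2(2+\ln(n'/N'))/\eta^2\rceil$. Start Check$(\eta,m,\ell)$ on the fresh group.
>
> On a query $q$, repeat:
>
> 1. Let $a=\mu(wq)+\mathrm{Lap}(\eta/\ell)$.
> 2. If Check says YES to $(q,\,a+4\eta)$, set $w\leftarrow\min\{2,we^{\eta q}\}$.
> 3. Otherwise, if Check says YES to $(1-q,\,1-a+4\eta)$, set $w\leftarrow we^{-\eta q}$.
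> 4. Otherwise, answer $a$ and move to the next query.
>
> Abort after the $m$-th update, or if Check aborts.

**Theorem 1.** Let $\alpha,\beta\in(0,1)$ and $\ell=C\ln(2nk/(\alpha\beta))$. Suppose a source of $n$ records contains a $(\kappa,\zeta)$-fresh group of size $h$ and a disjoint $(N',\zeta')$-covering group, with
$$h\ge\frac{C\ell^5}{\alpha^2},\qquad \kappa\le\frac{\alpha}{C\ell},\qquad N'\ge C\ell^2\Big(\frac{\sqrt k}{\alpha}+\frac1{\alpha^2}\Big).$$
Then Reweight answers $k$ adaptive queries to within $\alpha$, except with probability $\beta+C\ell^2\zeta/\alpha^2+10\zeta'/\alpha$.

*Remark 1.* The covering group need not be close to $P$. For example, $n'$ independent draws from any unknown $Q\ge P/\Gamma$ are $(n'/\Gamma,0)$-covering. So the theorem also applies to data with unknown but bounded selection bias.

*Proof.* The loop runs at most $k+m$ times, and $m=O(\ell/\alpha^2)$. By Lemma 4 with $R=2(k+m)$, Check fails with probability at most $\beta/3+C\ell^2\zeta/\alpha^2$. Let $G$ be the event that every Laplace draw in step 1 has magnitude at most $\eta$. Then $\Pr[G^c]\le(k+m)e^{-\ell}$.

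An answer is released only after two NO replies. If these are correct, then $|a-P(q)|\le5\eta=\alpha$. It remains to bound the probability $\pi$ of the event $\mathcal E$ that $m$ updates occur and every reply of Check is correct.

*Each update makes progress.* Work on $\mathcal E\cap G$, and consider the potential
$$\Phi(w)=\mu(w)-P(\ln w).$$
It starts at $1+\ln(n'/N')$. Since $w\le2$, it ends above $-\ln2$. Write $v=\mu(wq)$.

At an upward update we have $v+2\eta\le P(q)\le1$. Before the cap is applied, $\Phi$ therefore changes by at most
$$(\eta+\eta^2)v-\eta P(q)\le-\eta^2.$$
At a downward update we have $v\ge P(q)+2\eta$, so $\Phi$ changes by at most
$$-(\eta-\eta^2/2)v+\eta P(q)\le-2\eta^2+\eta^2/2+\eta^3\le-\eta^2.$$

*The effect of the cap.* Where the cap acts, it replaces a weight $2e^{\xi(x)}$ by $2$, with $0\le\xi(x)\le\eta$. Put $\xi=0$ elsewhere. The cap changes $\Phi$ by
$$P(\xi)-2\mu(e^\xi-1)\le P(\xi)-2\mu(\xi).$$
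Let $g$ be the sum of all the functions $\xi$, divided by $m\eta$, so that $0\le g\le1$. Adding up the changes gives
$$-\ln2\le1+\ln(n'/N')-m\eta^2+m\eta\,\big(P(g)-2\mu(g)\big).$$
By the choice of $m$, on $\mathcal E\cap G$ we have
$$P(g)-2\mu(g)\ge\eta/2.\tag{1}$$

*Coverage makes (1) unlikely.* The interaction touches the covering group only through at most $k+m$ Laplace releases of sensitivity $2/N'$. By Lemma 7, its transcript is $(\lambda,e^{-\ell})$-private in each record of that group, where
$$\lambda=\frac{6\ell^{3/2}\sqrt{k+m}}{N'\eta}\le\frac12.$$
The transcript includes the queries and the replies of Check. For fixed $P$, it determines $\tilde g=\mathbf 1_{\mathcal E}\,g$. Lemma 2 therefore gives, for each record in the group,
$$c_t\,\mathbb E\,P(\tilde g)\le2\,\mathbb E\,\tilde g(x_t)+e^{-\ell}+\mathbb E\|(c_tP-Q_t)_+\|_1.$$
Summing over the group and dividing by $N'\ge1$ yields
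$$\mathbb E[P(\tilde g)-2\mu(\tilde g)]\le\zeta'+ne^{-\ell}.$$
By (1) and the bound $\mu(g)\le n$, the left side is at least $\pi\eta/2-3n\Pr[G^c]$. Our choice of $\ell$ now gives $\pi\le10\zeta'/\alpha+\beta/3$. ∎

**Theorem 2.** Consider either source in Lemma 1, and compute $H$ and $N$ from its $n$ records. There is an efficient curator, which knows only the profile, that is $(\alpha,\beta)$-accurate for $k$ queries with
$$\alpha=C\ln^{5/2}\Big(\frac{2nk}{\beta}\Big)\cdot\Big(\frac1{\sqrt{H+1}}+\frac{\sqrt k}{N}\Big).$$

*Proof.* We may assume $\alpha<1$, so that $H$ is large. Use the $\lfloor H/2\rfloor$ records with smallest $\epsilon_t$ as the fresh group. By Lemma 1 it is $(H^{-1/2},0)$-fresh.

The other records are $(N',0)$-covering, where $N'$ is their sum of $e^{-\epsilon_t}$. At least $H/2$ of them have $\epsilon_t\le1$, so $N'\ge H/(2e)$. It follows that $N\le N'+H/2\le4N'$. Theorem 1 applies with $\zeta=\zeta'=0$. ∎

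**Corollary 1.** Suppose an $\epsilon$-private bandit algorithm also draws $\tilde O(1/\alpha^2)$ sealed records from each arm. Condition on any action history, in which arm $i$ is pulled $n_i$ times. Then with probability $1-\beta$, every arm $i$ simultaneously supports $\tilde\Omega(e^{-2\epsilon}\alpha^2n_i^2)$ adaptive queries at accuracy $\alpha$.

*Proof.* Run one curator per arm, each with failure probability $\beta/K$. For a given arm, the other curators can be simulated from $Z$. ∎

## 5 No Debiasing Procedure Does Better

**Theorem 3.** There is an absolute constant $c>0$ such that, for every profile and every $k\ge1$,
$$\mathrm{Err}(\boldsymbol\epsilon,k)\ge c\,\min\Big\{1,\ \frac1{\sqrt{H+1}}+\frac{\sqrt k}{N}\Big\}.$$

*Remark 2.* For a constant profile with $\epsilon\le1$, the rate is $\epsilon+1/\sqrt n+\sqrt k/n$. In particular, for one statistic selected from the action history, a loss of order $\epsilon$ is unavoidable for every estimator.

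Each term comes from its own attack. In the first, the disclosure points to a query on which the data are ambiguous.

**Lemma 5.** Let $n=n_0+r$ with $n_0$ even, and let $0<\kappa\le1$ satisfy $\kappa^2r\le1$. There is a $\kappa$-private rule that reads only $n_0$ specified records and takes at most $21(n_0+1)2^{\kappa^2n_0/2}$ values, with the following property. For every curator there is a $P$ under which one query, determined by $Z$, has error at least $\kappa/300$ with probability at least $0.4$.

*Proof.* Put $\phi=\kappa/100$, $\theta=\tanh\phi$ and $M=\lceil20(n_0+1)e^{\phi^2n_0/2}\rceil$. Draw $\sigma$ uniformly from $\{\pm1\}^M$. Under $P$, a record $x\in\{\pm1\}^M$ has independent coordinates with means $\theta\sigma_j$. Let $y_j$ and $y_j'$ be the sums of coordinate $j$ over the read and unread records.

The rule discloses an index $J$, chosen with probability proportional to $W_j=e^{-\kappa|y_j|/4}$. Changing a record changes each $W_j$ by a factor of at most $e^{\kappa/2}$, so the rule is $\kappa$-private.

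The query is $q(x)=(1+x(J))/2$. Any answer with error below $\theta/2$ identifies $\sigma_J$, and $\theta/2\ge\kappa/300$. Given the records and $J$, the posterior log-odds of $\sigma_J$ are $2\phi(y_J+y'_J)$. So any guess of $\sigma_J$ is wrong with conditional probability at least
$$\tfrac12\big(1-\phi|y_J|-\phi|y'_J|\big).\tag{2}$$

Let $p_0$ be the law of a sum of $n_0$ uniform signs. Then
$$\Pr[y_j=y]=p_0(y)\cosh(\phi y)/\cosh^{n_0}\phi.$$
In particular, $\mathbb EW_1\ge\Pr[y_1=0]\ge e^{-\phi^2n_0/2}/(n_0+1)\ge20/M$. The $W_j$ are independent and lie in $[0,1]$. By a Chernoff bound, the event $F=\{\sum_jW_j\ge M\,\mathbb EW_1/2\}$ has probability at least $1-e^{-20/8}>0.9$. Moreover,
$$\mathbb E\big[|y_J|\mathbf 1_F\big]\le2\,\frac{\mathbb E[W_1|y_1|]}{\mathbb EW_1}.$$

This ratio is the mean of $|y|$ under the law on even integers proportional to
$$\big[p_0(y)\cosh(\phi y)e^{-\phi|y|}\big]\,e^{-24\phi|y|}.$$
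The bracket is nonincreasing in $|y|$, so removing it can only raise the mean. Without it, the mean is $2/\sinh(48\phi)\le1/(24\phi)$. Hence $\phi\,\mathbb E[|y_J|\mathbf 1_F]\le1/12$.

Given $\sigma$, the unread records are independent of $J$. Thus $\phi\,\mathbb E|y'_J|\le\phi\sqrt r+\phi^2r\le0.011$. Averaging (2) over $F$, the guess is wrong with probability at least $\frac12(0.9-\frac1{12}-0.011)>0.4$. Some fixed $\sigma$ attains this probability. ∎

In the second attack, the disclosure points to a region that contains few records. The analyst then runs a fingerprinting attack inside that region.

**Lemma 6.** There are absolute constants $C_0,r_0$ such that the following holds for $r\ge r_0$ and $k\ge C_0r^2$. Let $\mathcal X=[M]\times\mathbb Z_3^k$, and call the first component of a record its *tag*. Suppose a rule reads only tags, and its output determines a set $B\subseteq[M]$. Suppose that for independent uniform tags, with probability at least $1/2$,
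$$|B|\ge pM/2\ge20r\quad\text{and at most $r$ records have tags in $B$.}$$
Then for every curator, some $P$ and some analyst force error at least $p/5$ with probability at least $0.45$.

Appendix B derives this from the codes of Steinke and Ullman (2015).

*Proof of Theorem 3.* Let $\kappa=(H+1)^{-1/2}$. By the maximality of $H$, at most $H$ records have $\epsilon_t\le\kappa$. Leave these unread, together with one more record if parity requires it. The rule of Lemma 5 then respects the profile, so $\mathrm{Err}\ge\kappa/300$.

Let $r=\lfloor\sqrt{k/C_0}\rfloor$. If $r<r_0$, then $k$ is bounded and $N\ge H/e$ gives $\min\{1,\sqrt k/N\}=O(\kappa)$, so we are done. Otherwise, set
$$p=\min\{1/2,\ r/(8N)\},\qquad \epsilon'_t=(\epsilon_t-\ln2)_+.$$
Let $E_v$ be the sum of $\epsilon'_t$ over the records with tag $v$. The rule discloses a set $B$ that contains each $v$ independently with probability $pe^{-E_v}$.

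We check the profile. A record with $\epsilon'_t=0$ has no effect. Suppose any other record moves from tag $v$ to tag $v'$. The probability of either outcome at $v$ grows by a factor of at most $e^{\epsilon'_t}$. Since $p\le1/2$, that of either outcome at $v'$ grows by a factor of at most $2$. The product of these factors is $e^{\epsilon_t}$.

The expected number of records with tags in $B$ is at most $p\sum_te^{-\epsilon'_t}\le2pN\le r/4$. So this number is at most $r$ with probability at least $3/4$. For large $M$, we also have $|B|\ge pM/2\ge20r$ with probability at least $3/4$. Lemma 6 gives $\mathrm{Err}\ge p/5=\Omega(\min\{1,\sqrt k/N\})$. ∎

## 6 Bounded Information & Arbitrary Bandit Algorithms

We now drop privacy. There are $n$ *exposed* records and $h\le n$ sealed records, all drawn independently from $P$. The disclosure is an arbitrary randomized function of the exposed records. With the convention $1/0=\infty$, define
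$$\alpha^\star=\min\Big\{1,\ \frac{\sqrt k}{n}+\min\Big\{\sqrt{\frac bn},\frac1{\sqrt h}\Big\}+\min\Big\{\frac bn,\frac{\sqrt k}{h}\Big\}\Big\}.$$

**Theorem 4.**

1. Suppose $Z$ has mutual information at most $b\ge1$ bits with the exposed records. Then an efficient curator that does not know the rule is $(C\alpha^\star\ln^{5/2}(2nk),\,1/10)$-accurate.
2. Suppose $b$ is an integer with $2\log_2(42n)\le b\le n$. Then there is a $b$-bit rule for which no curator is $(\alpha^\star/C,\,1/10)$-accurate.

*Remark 3.* The max-information bound for an $\epsilon$-private rule has leading term of order $\epsilon^2n$. A rule that outputs $b=\epsilon^2n$ bits obeys a comparable bound (Dwork et al., 2015b). For such a rule, the error can be $\Omega(\min\{\epsilon^2,\sqrt k/h\})$. Theorem 2 has no such term, so it cannot be derived from max-information alone.

*Proof of part 1.* The curator secretly permutes the exposed records and discards the last $\lfloor n/2\rfloor$. After the permutation, the records are exchangeable given $Z$, and their mutual information with $Z$ has not increased.

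Let $I_t=I(x_t;Z,x_{<t})$, measured in nats. Independence and the chain rule give $\sum_tI_t\le b$. Exchangeability gives
$$I_{t+1}\ge I(x_{t+1};Z,x_{<t})=I_t.$$
Hence $I_{\lceil n/2\rceil}\le2b/n$. In the source formed by the retained and sealed records, every retained record therefore satisfies
$$\mathbb E\,d^2(Q_t,P)\le\mathbb E\,\mathrm{KL}(Q_t\|P)\le2b/n.$$
So the retained records are $(0,2b/n)$-fresh.

Wherever $Q(x)<P(x)/4$, we have $(\sqrt{P(x)}-\sqrt{Q(x)})^2\ge P(x)/4$. Thus $\|(P/4-Q)_+\|_1\le d^2(Q,P)$, and any $n'$ retained records are $(n'/4,8b/n)$-covering.

Apply Theorem 1 in one of three ways.

| Fresh group | Covering group | Error, up to a factor $C\ln^{5/2}(2nk)$ |
|---|---|---|
| Half of the retained records | The other half | $\sqrt{b/n}+\sqrt k/n$ |
| The sealed records | The retained records | $1/\sqrt h+\sqrt k/n+b/n$ |
| Half of the sealed records | The other half | $1/\sqrt h+\sqrt k/h$ |

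Use the first row if $\sqrt{b/n}\le1/\sqrt h$. Otherwise use the second if $b/n\le\sqrt k/h$, and the third if not.

*Proof of part 2.* It suffices to force each of the three terms separately. For the middle term, apply Lemma 5 with $\kappa=\min\{\sqrt{b/n},(h+1)^{-1/2}\}$. Leave the sealed records unread, and at most one other. The rule takes at most $42n\,2^{b/2}\le2^b$ values.

Let $r=\lfloor\sqrt{k/C_0}\rfloor$. If $r<r_0$, the middle term dominates the others up to a constant. So assume $r\ge r_0$, and take $M$ large.

For the first term, let $B$ be a fixed set of $\lfloor pM\rfloor$ tags, with $p=\min\{1/2,r/(8n)\}$. It contains at most $r/4$ records in expectation, so Lemma 6 applies.

For the last term, let $p=\min\{b/(4n),r/(8h)\}$. Draw a list of $2^b$ sets, each containing every tag independently with probability $p$. The rule discloses the index of the first set that avoids all exposed tags, or index 1 if there is none. Each set avoids them with probability at least $(1-p)^n\ge4^{-pn}\ge2^{-b/2}$. Each of the following events therefore has probability at most $1/8$:

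- no set avoids the exposed tags;
- the first such set contains more than $r$ sealed records (by Markov's inequality);
- the first such set has fewer than $pM/2$ elements.

Some fixed list thus satisfies the hypothesis of Lemma 6. ∎

**Corollary 2.** Run any $K$-armed bandit algorithm for $T$ rounds, and publish only the pull counts. Fix an arm and a number $n$. Except with probability $1/10$, either the arm is pulled fewer than $n$ times, or $k$ adaptive queries to it are answered with error $\tilde O(\sqrt k/n+\sqrt{K\log (T+1)/n})$.

*Proof.* Draw each arm's sequence of records in advance. Let $Z$ consist of the counts and the other arms' sequences. Its mutual information with the first $n$ records of the given arm is at most $K\log_2(T+1)$ bits. Apply Theorem 4 with $h=0$. ∎

With many arms, even complete secrecy fails, because accurate answers reveal which arms were sampled.

**Corollary 3.** Suppose the analyst sees only the answers and may query any arm. Accuracy is required only on arms pulled at least $n$ times. For $k\ge C\log^2(2n)$ and any $\epsilon>0$, there is an $\epsilon$-private algorithm with at most $k$ arms for which every curator has, on some instance, error
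$$\Omega\Big(\min\Big\{1,\ \epsilon,\ \sqrt{\frac{k}{n\log k}}\Big\}\Big)$$
with probability at least $0.3$.

*Proof.* Let $b=\lfloor k/(4\log_2k)\rfloor$ and $\kappa=\min\{1,\epsilon,\sqrt{b/n}\}$. The algorithm pulls a main arm $n$ times and computes the index $J$ of Lemma 5, which fits in $b$ bits. For each $i\le b$, it pulls a *signal arm* $i$ for $n$ rounds if bit $i$ of $J$ is one. Otherwise it pulls a dummy arm.

Each signal arm is a point mass on an independent random string of $\lceil\log_2(10b)\rceil$ bits, known to the analyst. The analyst queries every bit of every string. She decodes bit $i$ of $J$ as one exactly when all rounded answers for arm $i$ are right.

The probability that the curator guesses the string of some unpulled arm is at most $0.1$. Outside this event, accurate answers reveal $J$. The analyst then asks the query of Lemma 5, using at most $k$ queries in all. The strings are independent of $\sigma$, so the curator still misidentifies $\sigma_J$ with probability at least $0.4$. It is therefore inaccurate with probability at least $0.3$. ∎

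## A Differential Privacy Basics

An algorithm is $(\lambda,\delta)$-differentially private in a record if changing that record turns any output event of probability $p$ into one of probability at most $e^\lambda p+\delta$. The same inequality then holds for expectations of $[0,1]$-valued functions of the output. Adding $\mathrm{Lap}(\Delta/\lambda)$ noise to a function of sensitivity $\Delta$ is $(\lambda,0)$-private.

**Lemma 7.** For $\ell\ge1$, an adaptive composition of $m$ algorithms, each $(\lambda',0)$-private, is $(3\lambda'\sqrt{m\ell},e^{-\ell})$-private whenever $3\lambda'\sqrt{m\ell}\le1$.

*Proof.* Advanced composition (Dwork and Roth, 2014, Theorem 3.20) gives the parameter $\lambda'\sqrt{2m\ell}+m\lambda'(e^{\lambda'}-1)$. The second term is at most $2m\lambda'^2\le\lambda'\sqrt{m\ell}$. ∎

*Proof of Lemma 3.* At most $2R$ Laplace variables are used. Each exceeds $\gamma/2$ in magnitude with probability at most $e^{-\ell}$, which gives part 1.

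Between firings, the comparator is the AboveThreshold algorithm. With threshold noise $\mathrm{Lap}(2\Delta/\lambda')$ and query noise $\mathrm{Lap}(4\Delta/\lambda')$, that algorithm is $(\lambda',0)$-private (Dwork and Roth, 2014, Theorem 3.23). Here $\lambda'=8\ell\Delta/\gamma$, and Lemma 7 gives part 2. ∎

## B Missing Proofs

### Proof of Lemma 4

Put $\delta=3e^{-\ell}$ and $\lambda_j=96\ell^{3/2}\sqrt{m_j}/(s\gamma)$. The hypotheses give $L+1\le\ell$, $s\ge h/(2\ell)$ and $\gamma\ge\tau/(3\ell)$. For large $C$, it follows that
$$\lambda_j\le\tfrac14,\qquad18(L+1)\lambda_L^2\le\gamma^2/16,\qquad\kappa\le\gamma/20,\qquad s\gamma^2\ge\ell.\tag{3}$$
Let $G$ be the event that all comparators behave as in part 1 of Lemma 3. They receive $O(RL)$ inputs in total, so $\Pr[G^c]=O(RLe^{-\ell})$.

**Step 1: privacy of each block.** The transcript consists of all tests and all comparator outcomes. It determines the weight functions. Block $j$ is read only by comparators $j$ and $j+1$ (when the latter exists), through inputs of sensitivity $2/s$.

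Give these two comparators separate copies of the block, and change a record in one copy at a time. During either change, everything outside the affected comparator is an adaptive adversary. So Lemma 3 gives $(\lambda_j/2,e^{-\ell})$-indistinguishability for each change. Combining the two, the transcript is $(\lambda_j,\delta)$-private in each record of block $j$.

**Step 2: aborting forces a potential down.** Define
$$\psi_j=S_j(w_j^2)-2P(w_j)+1,\qquad\Psi=\sum_{j=0}^L\psi_j/m_j.$$
Initially $\Psi=0$. On $G$, a firing of comparator $j\ge1$ implies $\sigma(v_j-v_{j-1})\ge\gamma$. Before clipping, the update changes $\Psi$ by at most
$$\frac{2\sigma\gamma(v_{j-1}-P(q))+\gamma^2}{2m_j}+\frac{-\sigma\gamma(v_j-P(q))+\gamma^2/4}{m_j}\le-\frac{\gamma^2}{4m_j}.$$
The unknown value $P(q)$ cancels here, which is why both blocks are updated.

Clipping at $0$ can only decrease $\psi_j$. Clipping off an excess $\xi$ above $2$ changes $\psi_j$ by at most $2(P(\xi)-2S_j(\xi))$. Pointwise, the total excess clipped from $w_j$ is at most $\gamma m_j$, since $w_j$ undergoes at most $m_j$ steps of size $\gamma/2$ and at most $m_j/2$ steps of size $\gamma$. Write this total as $\gamma m_jg_j$, with $0\le g_j\le1$. At the end of the run, set
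$$\Xi=\Psi-2\gamma\sum_{j=0}^L\big(P(g_j)-2S_j(g_j)\big).$$

Let $\mathcal E$ be the event that Check aborts, let $\pi=\Pr[\mathcal E]$, and write $\bar{\mathbb E}[\,\cdot\,]=\mathbb E[\mathbf 1_{\mathcal E}\,\cdot\,]$. On $\mathcal E\cap G$, some comparator $j\ge1$ has fired $m_j$ times, so $\Xi\le-\gamma^2/4$. We always have $\Xi\le12$, because $\psi_j\le5$, $\sum_j1/m_j\le2$ and $\gamma(L+1)\le1/3$. Therefore
$$\bar{\mathbb E}\,\Xi\le-\pi\gamma^2/4+13\Pr[G^c].\tag{4}$$

**Step 3: freshness holds the potential up.** Fix a record $t$ in block $j$. Abbreviate $Q=Q_t$ and $d=d(Q_t,P)$. Freshness gives $\bar{\mathbb E}\,d^2\le\pi\kappa^2+\zeta$. Pointwise,
$$|Q-P|\le2\sqrt Q\,\big|\sqrt Q-\sqrt P\big|+\big(\sqrt Q-\sqrt P\big)^2.$$
By Cauchy–Schwarz, every function $u$ with $|u|\le1$ thus satisfies
$$|Q(u)-P(u)|\le2d\sqrt{Q(u^2)}+d^2.\tag{5}$$

Take $u=w_j-1$ and $f=u^2+2u$. Then $f\in[-1,3]$, $|f|\le3|u|$, and $\psi_j=S_j(f)-2P(u)$. The transcript determines both $\mathbf 1_{\mathcal E}f_+/3$ and $\mathbf 1_{\mathcal E}f_-$. Applying Lemma 2 to each, and using $e^{\lambda_j}-1\le2\lambda_j$, gives
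$$\bar{\mathbb E}f(x_t)\ge\bar{\mathbb E}\big[Q(u^2)+2Q(u)-6\lambda_jQ(|u|)\big]-4\delta.$$
Let $y=\sqrt{Q(u^2)}$. By (5), the bracket minus $2P(u)$ is at least
$$y^2-(6\lambda_j+4d)y-2d^2\ge-18\lambda_j^2-10d^2.$$
Averaging over the block, we obtain
$$\bar{\mathbb E}\,\psi_j\ge-\pi(18\lambda_j^2+10\kappa^2)-10\zeta-4\delta.$$

Inequality (5) also gives $P(g_j)\le\frac32Q(g_j)+3d^2$. Since $e^{\lambda_j}\le4/3$, Lemma 2 yields
$$\bar{\mathbb E}\big[P(g_j)-2S_j(g_j)\big]\le3\pi\kappa^2+3\zeta+2\delta.$$
Now sum over $j$, using $\lambda_j^2/m_j=\lambda_L^2$ and $2\gamma(L+1)\le1$. By (3),
$$\bar{\mathbb E}\,\Xi\ge-\pi\big(18(L+1)\lambda_L^2+23\kappa^2\big)-23\zeta-10\delta\ge-\pi\gamma^2/8-23\zeta-10\delta.$$
Comparing this with (4) shows that
$$\pi\le8\big(23\zeta+10\delta+13\Pr[G^c]\big)/\gamma^2.$$

**Step 4: replies are correct until an abort.** Consider a second run with the same coins, in which comparator $L$ is forced to stay silent. Since $m_L=1$, the two runs agree until the real one aborts. The tests in the second run are determined by $Z$, the coins, and the records outside block $L$.

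For $t$ in block $L$, let $\bar Q_t$ be the law of $x_t$ given these variables and the earlier records of the block. This is a conditional expectation of $Q_t$, so convexity gives $\mathbb E(d^2(\bar Q_t,P)-\kappa^2)_+\le\zeta$. By Markov's inequality, the block average of $d^2(\bar Q_t,P)$ is at most $\gamma^2$, except with probability $2\zeta/\gamma^2$. In that case, the block average of $\bar Q_t(q)$ is within $\gamma$ of $P(q)$ for every query $q$.

By the Azuma–Hoeffding inequality, $S_L(q)$ is within $\gamma$ of that average for all $R$ tests, except with probability $2Re^{-2s\gamma^2}$. Before an abort we have $w_L\equiv1$, so $|v_L-P(q)|\le2\gamma$.

On $G$, the algorithm leaves its step 1 only when $|v_j-v_{j-1}|\le3\gamma$ for every $j$. Then $|v_0-P(q)|\le(3L+2)\gamma$. Comparator $0$ adds at most $\gamma$, so the reply is correct at tolerance $\tau$.

The total failure probability is $O(L^2\zeta/\tau^2+RL^3e^{-\ell}/\tau^2)$. By the choice of $\ell$, the second term is at most $\beta$. ∎

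### Proof of Lemma 6

An interactive fingerprinting code for $U$ users plays against a pirate who controls a hidden coalition of $r$ users. In each round the code chooses a column in $\{\pm1\}^U$. The pirate sees the column restricted to the coalition members not yet accused, and returns a sign. The code may then accuse users. We use the following case of Theorem 2.2 of Steinke and Ullman (2015), with their parameters $\beta=0$ and $\delta=1/10$.

> There are constants $C_0,r_0$ such that for $r\ge r_0$ and $U\ge20r$, there is a code with at most $C_0r^2$ rounds and the following guarantee. Against any pirate, with probability at least $0.9$, at most $U/10$ users outside the coalition are accused, and in some round the returned sign differs from every entry of the column.

Give each tag $v$ an independent uniform key $\omega_v\in\mathbb Z_3^k$, and let $P$ be uniform on the pairs $(v,\omega_v)$. Identify $\mathbb Z_3$ with $\{-1,0,1\}$. The analyst runs the code with user set $B$.

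In round $j$, let $z_v$ be the column entry of $v$ if $v\in B$ is not yet accused, and $0$ otherwise. The analyst computes the ciphertexts $e_v=z_v+\omega_v(j)$ in $\mathbb Z_3$ and asks
$$q(v,\omega)=\tfrac12\big(1+[e_v-\omega(j)]\big),$$
where the bracket denotes the representative in $\{-1,0,1\}$. Then $P(q)=\frac12+\frac1{2M}\sum_vz_v$. She returns $+1$ to the code if the answer is at least $1/2$, and $-1$ otherwise.

Condition on the tags and on $Z$, and suppose the event in the lemma holds. Take the coalition to be the sampled tags in $B$, padded to size $r$. A pirate can simulate the curator exactly. For each sampled tag it knows $z_v$, and for each unsampled tag the ciphertext is an independent uniform symbol.

So with conditional probability at least $0.9$, at most $r+|B|/10\le0.15|B|$ users are accused, and some column is constant and opposite to the returned sign. In that round the error is at least $0.85|B|/(2M)\ge p/5$. The overall probability is at least $0.45$, and some fixed choice of keys attains it. ∎
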